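\documentclass[aps,prx,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ls}{\mathscr L}
\newcommand{\Mc}{\mathscr M}
\newcommand{\psn}{\mathscr P}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathbb I}
\newcommand{\ii}{\mathrm i}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\rf}[2]{#1^{\overline{#2}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tight sample complexity of photonic classical shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Photonic classical shadows predict properties of an unknown state of $n$ photons in $m$ modes from random interferometers and photon counting. For an observable of degree $d$ and unit operator norm, Thomas, Chabaud and Emeriau bounded the variance of this protocol by $O(m^{3d})$. We show that the worst-case variance is $\binom{m+d-1}{d}/\min(m,n)$, up to a factor $2^{O(d)}$, for all $m\ge2$ and $n\ge d\ge1$. At fixed degree this is $\Theta(m^{d-1}+m^d/n)$. At high precision, adaptive interferometers and arbitrary post-processing cannot improve the resulting sample complexity. We also prove bounds that are independent of the number of modes for correlators, for fidelities with pure states, and for bounded few-body interactions at constant filling.
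\end{abstract}

\maketitle

\section{Introduction}

Many expectation values of a quantum state can be predicted from far fewer copies than tomography requires \cite{Aaronson}. Classical shadows \cite{HKP} do so with randomized single-copy measurements, at a cost set by the variance of a single-shot estimator. This variance is a third moment of the measurement ensemble, and it is hard to evaluate unless the ensemble is a design on the whole Hilbert space.

Thomas, Chabaud and Emeriau \cite{TCE} introduced and implemented classical shadows for photons, using a Haar-random passive interferometer followed by photon-number resolving (PNR) detection. Their main theorem predicts $T$ observables of degree $d$ and unit norm to precision $\varepsilon$ from $O(m^{3d}\log T/\varepsilon^2)$ copies of an $m$-mode state. They describe this guarantee as pessimistic. Indeed, their simulations of the Bose--Hubbard model suggest a cost that does not grow with the system.

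Part of this gap has since been closed. The general bounds of West \emph{et al.}\ \cite[Theorem 2]{WestGroups} give a variance of order $m^{2d}$ for a unit-norm observable in the $d$-th irreducible component of the operator space. For $d=1$, Ref.~\cite{Senge} reports a bound linear in $m$, and a constant bound for single hopping and occupation terms. Baumann \emph{et al.}\ \cite{Baumann} invert the measurement channel in closed form and compute second moments averaged over the input state. More is known for fermions. Matchgate shadows have an operator-norm bound that is linear in the inverse eigenvalue of the channel \cite{WestMatchgate}, and the number-conserving shadows of Low \cite{Low} have mode-independent variance for correlators \cite{Koizumi} and for overlaps with Slater determinants \cite{WestSlater}.

Here we determine the worst-case variance of photonic shadows at every degree. For $n$ photons and fixed $d$, it is of order $m^d/\min(m,n)$. This is smaller, by the factor $\min(m,n)$, than even the inverse eigenvalue of the channel. The measurement and the estimator are those of Ref.~\cite{TCE}, so the improvement requires no change to the protocol. We complement it with a matching lower bound for adaptive strategies, and with stronger guarantees for observables of physical interest.

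\section{Photonic classical shadows}

\textbf{Background.} The space $\Hc_m^n$ of $n$ photons in $m\ge2$ modes is the symmetric subspace of $(\CC^m)^{\otimes n}$. An interferometer $U\in\mathbb U(m)$ acts on it as $\varphi(U)=U^{\otimes n}$. Throughout,
\begin{equation}
D_k=\dim\Hc_m^k=\binom{m+k-1}{k},\qquad \mu=\min(m,n),
\end{equation}
and $\ff nk$, $\rf nk$ denote falling and rising factorials. For $I=(i_1,\dots,i_k)\in[m]^k$, put $\hat a_I=\hat a_{i_1}\cdots\hat a_{i_k}$. A matrix $A$ on $(\CC^m)^{\otimes k}$ defines
\begin{equation}
X_A=\sum_{I,J\in[m]^k}A_{I,J}\,\hat a_I^\dagger\hat a_J,\qquad A^{[n]}=\frac{X_A|_{\Hc_m^n}}{\ff nk}\quad(n\ge k).
\end{equation}
Thus $A^{[n]}$ is the compression of $A\otimes\Id$ to $\Hc_m^n$. As in Ref.~\cite{TCE}, an operator $O$ on $\Hc_m^n$ has degree at most $d\le n$ if it is a polynomial of degree at most $d$ in the $\hat a_i^\dagger\hat a_j$. Equivalently, $O=A^{[n]}$ for some $A\in\Ls(\Hc_m^d)$, which we call its \emph{kernel}.

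\medskip
\textbf{Protocol.} Each copy of the state $\rho$ passes through an independent Haar-random $U$, and PNR detection returns an occupation vector $\bm s$. The measurement channel is $\Mc(\rho)=\E_\rho[\varphi(U)^\dagger|\bm s\rangle\langle\bm s|\varphi(U)]$. The unbiased estimator of $\tr(\rho O)$ and the photonic shadow-norm are \cite{TCE}
\begin{equation}
f_O(U,\bm s)=\langle\bm s|\varphi(U)\Mc^{-1}(O)\varphi(U)^\dagger|\bm s\rangle,\qquad
\|O\|_\psn^2=\max_\rho\E_\rho|f_O|^2 .
\end{equation}
We work at fixed $n$. For other inputs, the second moment is the average of the second moments in the photon-number sectors.

\medskip
\textbf{Sample complexity.} Our main result compares the shadow-norm with the operator norm $\|O\|_\infty$ on $\Hc_m^n$. Here and below, $C$ and $c$ are positive absolute constants whose values may change from line to line.

\begin{theorem}[Sample complexity]\label{thm:main}
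Let $m\ge2$ and $n\ge d\ge1$. Every operator $O$ on $\Hc_m^n$ of degree at most $d$ satisfies
\begin{equation}\label{eq:main}
\|O\|_\psn^2\le C^d\,\frac{\binom{m+d-1}{d}}{\min(m,n)}\,\|O\|_\infty^2 .
\end{equation}
Hence, for $\varepsilon,\delta\in(0,1)$, any $T$ observables of degree at most $d$ and norm at most one can be estimated to precision $\varepsilon$, with probability $1-\delta$, from a shadow of size
\begin{equation}\label{eq:samples}
N\le C^d\,\frac{D_d}{\mu}\,\frac{\log(2T/\delta)}{\varepsilon^2}.
\end{equation}
Conversely, some traceless observable of degree $d$ and norm one has variance at least $c^dD_d/\mu$ on the maximally mixed state.
\end{theorem}

For example, when $n$ is proportional to $m$, the factors $m^3$ and $m^6$ of Ref.~\cite{TCE} for one- and two-body observables become $1$ and $m$. One can do better when the kernel is bounded.

\begin{theorem}[Bounded kernels]\label{thm:kernel}
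Let $m\ge2$, $n\ge d\ge1$ and $A\in\Ls(\Hc_m^d)$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm,
\begin{equation}
\|A^{[n]}\|_\psn^2\le C^d\min\Big\{\|A\|_2^2,\ \Big(1+\frac mn\Big)^d\|A\|_\infty^2\Big\}.
\end{equation}
\end{theorem}

Both proofs start from an expansion of the second moment in normally ordered contractions of the observable with itself. The coefficients do not depend on the state or the observable, so they can be estimated by testing one monomial on product states (Appendix~\ref{app:moment}). We then bound the contractions by applying displacements and photon loss to the observable (Appendix~\ref{app:upper}).

\medskip
\textbf{Optimality.} A large variance for one estimator does not exclude a better use of the same hardware. We therefore consider \emph{passive strategies}. These measure $N$ copies one at a time, each with an $m$-mode interferometer and PNR detection. The interferometer may depend on all earlier outcomes. The observables are revealed after the measurements, and the post-processing is arbitrary.

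\begin{theorem}[Lower bound for passive strategies]\label{thm:lower}
Let $m\ge2$, $n\ge d\ge1$, $T\ge1$ and $0<\varepsilon\le c^d/\mu$. Suppose that, for every state on $\Hc_m^n$ and every $T$ observables of degree at most $d$ and norm at most one, a passive strategy estimates all $T$ expectation values to precision $\varepsilon$ with probability at least $2/3$. Then
\begin{equation}
N\ge c^d\,\frac{D_d}{\mu\,\varepsilon^2}\,\min\Big\{\log(2T),\binom{m+d-2}{d}\Big\}.
\end{equation}
\end{theorem}

At fixed degree and confidence, Eq.~\eqref{eq:samples} is thus optimal in $m$, $n$, $T$ and $\varepsilon$ simultaneously, for small $\varepsilon$ and up to $\exp(\Theta(m^d))$ observables. The lower bounds are proved in Appendix~\ref{app:lower}.

\section{Applications}

The following are direct consequences of Theorem~\ref{thm:kernel}, at constant success probability.

\medskip
\textbf{Application 1: Correlators.} A monomial $\hat a_I^\dagger\hat a_J$ of degree $d$ equals $\ff nd A^{[n]}$ with $\|A\|_2\le1$. All such correlators can therefore be estimated together from $C^dn^{2d}\log(m)/\varepsilon^2$ copies. The number of modes enters only through the union bound.

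\medskip
\textbf{Application 2: Bose--Hubbard energies.} Let $\hat H=\sum_{i,j}h_{ij}\hat a_i^\dagger\hat a_j+\frac g2\sum_i\hat n_i(\hat n_i-1)$. Then $\hat H/n=h^{[n]}+\frac{g(n-1)}2P^{[n]}$ with the projector $P=\sum_i|ii\rangle\langle ii|$, and so
\begin{equation}
\|\hat H/n\|_\psn^2\le C\big[(1+m/n)\|h\|_\infty^2+(1+m/n)^2(ng)^2\big].
\end{equation}
If $m/n$, $\|h\|_\infty$ and $ng$ are bounded, the cost of estimating the energy per photon is independent of the system size, for every input state. This agrees with the behaviour seen numerically in Ref.~\cite{TCE}.

\medskip
\textbf{Application 3: Fidelities.} Take $d=n$ and $A=|\psi\rangle\langle\psi|$. The fidelities with $T$ arbitrary pure $n$-photon states can be estimated from $C^n\log(2T)/\varepsilon^2$ copies, in any number of modes. For this task, the Hilbert--Schmidt bound of Ref.~\cite{WestGroups} grows as $m^n$ at fixed $n$.

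\section{Discussions}

Our results settle how the worst-case variance of photonic shadows depends on the numbers of modes and photons. Additional photons reduce it until there is about one photon per mode, and beyond that point they no longer change its order.

Three questions remain. Our upper and lower bounds differ by a factor $2^{O(d)}$, whose base we have not optimized. The variance bounds involve no condition on the precision, but Theorem~\ref{thm:lower} is proved only for $\varepsilon\le c^d/\mu$. Finally, Theorem~\ref{thm:lower} does not cover ancillary modes, local oscillators or joint measurements of several copies.

\appendix

\section{Background}

\subsection{Notations}

We set $\tau=n/m$ and write $\hat N$ for the total photon number. For an operator $Y$ on Fock space, $\|Y\|_{(j)}$ is the norm of its restriction to $\Hc_m^j$, and $\|Y\|_{\le n}$ is the norm of its restriction to $\bigoplus_{j\le n}\Hc_m^j$. We often use
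\begin{equation}
\ff nj\ge(n/e)^j\quad(j\le n),\qquad k^j/j!\le e^k,\qquad (m/k)^k\le D_k\le(2m)^k/k!\quad(1\le k\le m).
\end{equation}
For a uniformly random unit vector $z\in\CC^m$, $\E\,(zz^\dagger)^{\otimes j}$ is the projector onto $\Hc_m^j$ divided by $D_j$.

\begin{lemma}\label{lem:interp}
A polynomial of degree at most $r\ge1$ with modulus at most one on $[0,1]$ has all coefficients bounded by $(4e)^r$.
\end{lemma}
\begin{proof}
Interpolate at the points $j/r$. The coefficients of the $j$-th Lagrange polynomial are bounded by $2^rr^r/(j!(r-j)!)$, and these numbers sum to $4^rr^r/r!$.
\end{proof}

\subsection{Representation theory of linear optics}

We view $A\in\Ls(\Hc_m^k)$ as a tensor that is symmetric in its row indices and in its column indices. It is \emph{harmonic of order $k$} if $\sum_iA_{iI,iJ}=0$ for all $I,J\in[m]^{k-1}$. We use the following known facts.

The harmonic kernels of order $k$ form the irreducible representation of $\mathbb U(m)$ with highest weight $(k,0,\dots,0,-k)$ and dimension $D_k^2-D_{k-1}^2$ \cite{Rudin}. Let $V_k\subset\Ls(\Hc_m^n)$ be their image under $A\mapsto A^{[n]}$, and let $\Pi_k$ be the orthogonal projector onto $V_k$. The operators of degree at most $d$ form the orthogonal sum $V_0\oplus\dots\oplus V_d$, and \cite{Arienzo,TCE}
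\begin{equation}\label{eq:channel}
\Mc^{-1}=\sum_{k=0}^n\Lambda_k\Pi_k,\qquad \Lambda_k=\frac{2k+m-1}{m-1}\binom{k+m-2}{k}=D_k+D_{k-1},
\end{equation}
where $D_{-1}=0$.

\begin{lemma}\label{lem:sectors}
Let $A$ be harmonic of order $k\le n$. Then $\|X_A\|_{(j)}$ is nondecreasing in $j$, and
\begin{align}
\|X_A\|_{(j)}&\le\max(n,j)^k\,\|A^{[n]}\|_\infty\quad\text{for all }j,\label{eq:sectors}\\
\|A^{[n]}\|_2^2&=\binom nk^{-2}\binom{n+m+k-1}{n-k}\|A\|_2^2.\label{eq:HS}
\end{align}
\end{lemma}
\begin{proof}
The commutation relations give $\sum_i\hat a_iX_A\hat a_i^\dagger=(\hat N+m+k)X_A$, because the term $\sum_i[[\hat a_i,X_A],\hat a_i^\dagger]$ vanishes by harmonicity. The map $Y\mapsto\sum_i\hat a_iY\hat a_i^\dagger$ from $\Ls(\Hc_m^{j+1})$ to $\Ls(\Hc_m^j)$ is completely positive and sends $\Id$ to $(j+m)\Id$. Hence
\[
(j+m+k)\|X_A\|_{(j)}\le(j+m)\|X_A\|_{(j+1)}.
\]
This proves monotonicity, and Eq.~\eqref{eq:sectors} for $j\le n$. For $j\ge n$, use that $A^{[j]}$ is a compression of $A^{[n]}\otimes\Id$.

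By Schur's lemma, it suffices to check Eq.~\eqref{eq:HS} for $X_A=\hat a_1^{\dagger k}\hat a_2^k$, where $\|A\|_2=1$. The squared Hilbert--Schmidt norm of this operator on $\Hc_m^n$ is $\sum_{|\bm s|=n}\ff{(s_1+k)}k\,s_2^{\underline k}$. This is the coefficient of $x^n$ in $k!^2x^k(1-x)^{-m-2k}$.
\end{proof}

Interpolation in the Casimir operator is a standard way to express $\Pi_k$, see e.g.\ Ref.~\cite{Baumann}. Interpolating in its exponential gives a dimension-free norm bound.

\begin{lemma}\label{lem:proj}
If $O$ has degree at most $d$, with $d\ge1$, then $\|\Pi_kO\|_\infty\le(2e)^{3d}\|O\|_\infty$.
\end{lemma}
\begin{proof}
Let $h$ run over an orthonormal basis of the Hermitian $m\times m$ matrices. The Casimir operator $\mathcal C(Y)=\frac12\sum_h[X_h,[X_h,Y]]$ acts on $V_k$ as the scalar $\lambda_k=k(k+m-1)$. Since $-\mathcal C$ is a Lindblad generator, $\Psi=e^{-\mathcal C/\lambda_d}$ is unital and completely positive, and so contracts the operator norm. For distinct $j,k\le d$, its eigenvalues $x_k=e^{-\lambda_k/\lambda_d}$ satisfy
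\[
|x_k-x_j|\ge\frac1e\,\frac{|k-j|}{d}\,\frac{k+j+m-1}{d+m-1}\ge\frac1e\Big(\frac{k-j}d\Big)^2 .
\]
Now $\Pi_kO=\prod_{j\ne k}\frac{\Psi-x_j}{x_k-x_j}\,O$, with the product over $0\le j\le d$. Each numerator has norm at most $2$, and $\prod_{j\ne k}(|k-j|/d)=k!(d-k)!/d^d\ge(2e)^{-d}$.
\end{proof}

\section{Second moment of the estimator}\label{app:moment}

In this appendix, $m\ge3$ and $1\le k\le\mu$. We fix a harmonic kernel $A$ of order $k$, and put $O=A^{[n]}$ and $\sigma=\sqrt{k/\mu}\le1$.

\subsection{Expansion in contractions}

For $0\le p,q\le k$, $I\in[m]^p$ and $J\in[m]^q$, define
\begin{equation}
X_{I,J}=\sum_{I',J'}A_{II',JJ'}\,\hat a_{I'}^\dagger\hat a_{J'},\qquad
W_{pq}=\sum_{I\in[m]^p,\,J\in[m]^q}{:}X_{I,J}^\dagger X_{I,J}{:}\,,
\end{equation}
where colons denote normal ordering. The operator $W_{pq}$ is Hermitian. Each of its terms has $\ell=2k-p-q$ creation operators and $\ell$ annihilation operators.

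\begin{lemma}\label{lem:expansion}
There are numbers $\gamma_{pq}$, independent of $A$, such that every state $\rho$ on $\Hc_m^n$ satisfies
\begin{equation}\label{eq:expansion}
\E_\rho|f_O|^2=\sum_{p,q:\ \ell\le n}\gamma_{pq}\,\frac{\tr(\rho W_{pq})}{\ff n\ell}.
\end{equation}
\end{lemma}
\begin{proof}
The states $(zz^\dagger)^{\otimes n}$ with $\|z\|=1$ span $\Ls(\Hc_m^n)$, so it suffices to treat them. Let $\rho_{\bm s}$ be the $k$-photon marginal of $|\bm s\rangle$. The left side equals $\tr[K(A^\dagger\otimes A\otimes(zz^\dagger)^{\otimes n})]$, where $K$ is the twirl of $\Lambda_k^2\sum_{\bm s}\rho_{\bm s}\otimes\rho_{\bm s}\otimes|\bm s\rangle\langle\bm s|$ under $U^{\otimes(2k+n)}$. By Schur--Weyl duality, $K$ is a linear combination of permutations.

Each permutation contracts every row index with a column index. The result vanishes if $A$ or $A^\dagger$ is contracted with itself. Otherwise, $p$ rows of $A$ meet columns of $A^\dagger$, and $q$ columns of $A$ meet rows of $A^\dagger$. Their remaining $\ell$ rows and $\ell$ columns meet copies of $\bar z$ and $z$, which forces $\ell\le n$. By the symmetry of $A$, the result is
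\begin{equation}\label{eq:symbol}
\sum_{I,J}\Big|\sum_{I',J'}A_{II',JJ'}\,\bar z_{I'}z_{J'}\Big|^2=\frac{\langle z^{\otimes n}|W_{pq}|z^{\otimes n}\rangle}{\ff n\ell}.
\end{equation}
Summing over the permutations proves the claim.
\end{proof}

\subsection{Size of the coefficients}

Set $\gamma_{pq}=0$ when $\ell>n$. Apply Eqs.~\eqref{eq:expansion} and \eqref{eq:symbol} to $X_A=\hat a_1^{\dagger k}\hat a_2^k$ and the input $z^{\otimes n}$, with $z=(\sqrt x,\sqrt y,\sqrt{1-x-y},0,\dots,0)$. The second moment is then the polynomial
\begin{equation}
Q(x,y)=\sum_{p,q=0}^k\gamma_{pq}\,x^{k-p}y^{k-q}.
\end{equation}

\begin{lemma}\label{lem:monomial}
If $x,y\in[0,1/4]$ and $xy\le\sigma^2/4$, then $0\le Q(x,y)\le C^k\sigma^{2k}$.
\end{lemma}
\begin{proof}
Put $\alpha=\sqrt x$ and $\beta=\sqrt y$. Write $\hat a^\dagger(v)=\sum_jv_j\hat a_j^\dagger$, with adjoint $\hat a(v)$, and define
\begin{equation}\label{eq:F}
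F(v,w)=\langle\bm s|\hat a^\dagger(v)^k\hat a(w)^k|\bm s\rangle=k!^2\sum_{|\bm r|=k}\prod_{j=1}^m\frac{s_j^{\underline{r_j}}\,(v_j\bar w_j)^{r_j}}{r_j!^2}.
\end{equation}
The estimator is $\Lambda_kF(Ue_1,Ue_2)/\ff nk$. Given $U$, the outcome $\bm s$ is multinomial with $n$ trials and probabilities $|u_j|^2$, where $u=Uz$. We compare this model with one in which the modes are independent.

\emph{Step 1: an orthonormal frame.} Gram--Schmidt orthogonalization of $(u,Ue_1,Ue_2)$ gives a Haar-random orthonormal triple $(u,u',u'')$ with
\[
Ue_1=\alpha u+\sqrt{1-x}\,u',\qquad Ue_2=\beta u-\frac{\alpha\beta}{\sqrt{1-x}}\,u'+\sqrt{\frac{1-x-y}{1-x}}\,u''.
\]
Here $\alpha\beta/\sqrt{1-x}\le\sigma$. For $i\le k$ and $j+h\le k$, let
\[
G_{ijh}(\xi,\zeta)=\alpha^i\beta^j\sigma^h\,\langle\bm s|\hat a^\dagger(u)^i\,\hat a^\dagger(\xi)^{k-i}\,\hat a(u)^j\,\hat a(\xi)^h\,\hat a(\zeta)^{k-j-h}|\bm s\rangle .
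\]
Expanding the powers gives
\begin{equation}\label{eq:step1}
\|F(Ue_1,Ue_2)\|_{L^2}\le6^k\max_{i,j,h}\|G_{ijh}(u',u'')\|_{L^2}.
\end{equation}

\emph{Step 2: Gaussian vectors.} Let $\xi,\zeta$ be independent centred complex Gaussian vectors with covariance $\Id/m$, independent of $(u,\bm s)$. We may write
\[
\xi=\eta u+Ru',\qquad\zeta=\eta'u+\eta''u'+R'u''.
\]
The five coefficients are independent of each other and of $(u,u',u'',\bm s)$. The variables $\eta,\eta',\eta''$ are complex Gaussians of variance $1/m$. The variables $R,R'$ are nonnegative, with $\E R^2=(m-1)/m$ and $\E R'^2=(m-2)/m$, both at least $1/3$.

The function $G_{ijh}(\xi,\zeta)$ is antiholomorphic in $\eta',\eta''$, so averaging over them sets them to zero. Averaging also over the phase of $\eta$ leaves a polynomial $\chi$ of degree at most $k$ in the standard exponential variable $m|\eta|^2$, with
\[
\chi(0)=R^{k-i+h}(R')^{k-j-h}\,G_{ijh}(u',u'').
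\]
The Laguerre polynomials are orthonormal for the exponential law and equal one at zero. Hence $|\chi(0)|^2\le(k+1)\E_\eta|\chi|^2$. Averaging does not increase the $L^2$ norm, and Jensen's inequality bounds the moments of $R$ and $R'$ from below. Thus
\begin{equation}\label{eq:step2}
\E|G_{ijh}(u',u'')|^2\le(k+1)\,9^k\,\E|G_{ijh}(\xi,\zeta)|^2 .
\end{equation}
Now put
\[
v=\alpha e^{\ii\theta_1}u+\xi,\qquad w=\beta e^{\ii\theta_2}u+\sigma e^{\ii\theta_3}\xi+\zeta .
\]
A positive integer multiple of $G_{ijh}(\xi,\zeta)$ is a Fourier coefficient of $F(v,w)$ in $\theta=(\theta_1,\theta_2,\theta_3)$. Therefore
\begin{equation}\label{eq:step2b}
\E|G_{ijh}(\xi,\zeta)|^2\le\max_\theta\E|F(v,w)|^2 .
\end{equation}

\emph{Step 3: independent modes.} Use Eq.~\eqref{eq:F} to expand $\E|F(v,w)|^2$ as a sum over pairs $(\bm r,\bm r')$, and condition on $u$. The average of $(v_j\bar w_j)^{r_j}(\bar v_jw_j)^{r_j'}$ over $\xi_j,\zeta_j$ is a polynomial in $|u_j|^2$. Its coefficients are nonnegative at $\theta=0$, and their moduli are largest there. The product $s_j^{\underline{r_j}}s_j^{\underline{r'_j}}$ is a nonnegative combination of falling factorials of $s_j$. We may therefore take $\theta=0$. The remaining averages, which all enter with nonnegative coefficients, are
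\[
\E\Big[\prod_js_j^{\underline{b_j}}\,\Big|\,u\Big]=\ff n{|\bm b|}\prod_j|u_j|^{2b_j},\qquad
\E\prod_j|u_j|^{2b_j}=\frac{\prod_jb_j!}{\rf m{|\bm b|}} .
\]
Every term increases if we replace $\ff n{|\bm b|}$ by $n^{|\bm b|}$ and $\rf m{|\bm b|}$ by $m^{|\bm b|}$. The new moments are those of independent modes, with $u_j$ complex Gaussian of variance $1/m$ and $s_j$ Poisson of mean $n|u_j|^2$.

For $t>0$, weight each term by $(mt)^{|\bm r|+|\bm r'|-2k}$, and relax the constraint $|\bm r|=|\bm r'|=k$ to $r_j,r'_j\le k$. The added terms are nonnegative and the sum factorizes, so
\begin{equation}\label{eq:step3}
\max_\theta\E|F(v,w)|^2\le k!^4(mt)^{-2k}\,\Theta^m,\qquad\Theta=\E\Big|1+\sum_{r=1}^kY_r\Big|^2 .
\end{equation}
Here
\[
Y_r=\frac{t^r\ff sr}{r!^2}(\alpha g_1+g_2)^r(\beta\bar g_1+\sigma\bar g_2+\bar g_3)^r,
\]
where $g_1,g_2,g_3$ are independent standard complex Gaussians and, given these, $s$ is Poisson of mean $\tau|g_1|^2$.

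\emph{Step 4: one mode.} Choose $t=\sqrt{k\mu}/(160n)$. Since $\alpha\beta\le\sigma$,
\[
0\le\E Y_r=\frac{(t\tau)^r}{r!^2}\sum_{i=0}^r\binom ri^2(\alpha\beta)^i\sigma^{r-i}(r+i)!\,(r-i)!\le\binom{2r}r^2(t\tau\sigma)^r\le\Big(\frac k{10m}\Big)^r .
\]
Next, $(\ff sr)^2=\sum_i\binom ri^2i!\,\ff s{2r-i}$, and the two Gaussian factors in $Y_r$ have variances at most $2$ and $3$. H\"older's inequality gives
\[
\E|Y_r|^2\le\frac{(6t^2)^r}{r!^4}\sum_{i=0}^r\binom ri^2i!\,(4r-i)!\,\tau^{2r-i}\le\big(3072\,t^2\tau(1+\tau)\big)^r\le\Big(\frac k{4m}\Big)^r .
\]
We used $i!(4r-i)!\le256^rr!^4$, $\binom ri\le2^r$ and $\tau(1+\tau)\le2n^2/(m\mu)$. As $k\le m$, summing the geometric series gives $2\sum_r\E Y_r\le k/m$ and $\|\sum_rY_r\|_{L^2}^2\le k/m$. Hence $\Theta^m\le e^{2k}$.

Combining Eqs.~\eqref{eq:step1}--\eqref{eq:step3} with $\Lambda_k\le2(2m)^k/k!$, we obtain
\[
Q(x,y)^{1/2}\le C^k\,\frac{m^k}{k!\,n^k}\;k!^2\Big(\frac{n}{m\sqrt{k\mu}}\Big)^k\le C^k\sigma^k.\qedhere
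\]
\end{proof}

\begin{proposition}\label{prop:gamma}
For all $p,q$, we have $|\gamma_{pq}|\le C^k(k/\mu)^{\max(p,q)}$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:monomial} applies on the rectangle $[0,\sigma^2/4]\times[0,1/4]$. Rescale it and use Lemma~\ref{lem:interp} in each variable. This gives $|\gamma_{pq}|\,\sigma^{2(k-p)}\le C^k\sigma^{2k}$, so $|\gamma_{pq}|\le C^k\sigma^{2p}$. The transposed rectangle gives $|\gamma_{pq}|\le C^k\sigma^{2q}$.
\end{proof}

\section{Upper bounds on the shadow-norm}\label{app:upper}

\subsection{Size of the contractions}

In this subsection we keep the assumptions of Appendix~\ref{app:moment}. For $\ell=2k-p-q\le n$, put $w_{pq}=\|W_{pq}\|_{(n)}/\ff n\ell$. By Lemma~\ref{lem:expansion} and Proposition~\ref{prop:gamma},
\begin{equation}\label{eq:master}
\|O\|_\psn^2\le C^k\max_{p,q:\ \ell\le n}\ (k/\mu)^{\max(p,q)}\,w_{pq}.
\end{equation}
We need to bound $w_{pq}$ in terms of $\|O\|_\infty$, which can be much smaller than $\|A\|_\infty$. For $\xi\in\CC^m$, the displacement $\hat a_i\mapsto\hat a_i+\xi_i$ turns $X_A$ into
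\begin{equation}\label{eq:displaced}
X^\xi=\sum_{p,q=0}^k\binom kp\binom kq\sum_{I\in[m]^p,\,J\in[m]^q}\bar\xi_I\,\xi_J\,X_{I,J}.
\end{equation}

\begin{lemma}\label{lem:disp}
$\|X^\xi\|_{\le n}\le2\cdot3^k(n+\|\xi\|^2)^k\,\|O\|_\infty$.
\end{lemma}
\begin{proof}
Write $X^\xi=\mathcal D^\dagger X_A\mathcal D$, with $\mathcal D$ the unitary displacement operator. Let $\psi$ be a unit vector with at most $n$ photons. By Eq.~\eqref{eq:sectors},
\[
\|X^\xi\psi\|\le\|O\|_\infty\big(n^k+\|(\mathcal D^\dagger\hat N\mathcal D)^k\psi\|\big).
\]
The operator $\mathcal D^\dagger\hat N\mathcal D=\hat N+\hat a^\dagger(\xi)+\hat a(\xi)+\|\xi\|^2$ adds at most one photon. Each of the $k$ factors therefore acts on fewer than $2n$ photons, where its norm is at most $(\sqrt{2n}+\|\xi\|)^2\le3(n+\|\xi\|^2)$.
\end{proof}

\begin{proposition}\label{prop:contractions}
$w_{pq}\le C^k(\mu/k)^p(m/k)^q\,\|O\|_\infty^2$.
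\end{proposition}
\begin{proof}
Let $\xi$ be a centred complex Gaussian vector with covariance $\tau\Id$. Apply Wick's theorem to $\E\,(X^\xi)^\dagger X^\xi$. Pairings within one factor vanish by harmonicity, so
\[
\E\,(X^\xi)^\dagger X^\xi=\sum_{p,q}\binom kp^2\binom kq^2p!\,q!\,\tau^{p+q}S_{pq},\qquad S_{pq}=\sum_{I\in[m]^p,\,J\in[m]^q}X_{I,J}^\dagger X_{I,J}\ge0.
\]
For $r\le2k$, we have $\E\|\xi\|^{2r}=\tau^r\rf mr\le(3n)^r$. Since all summands are positive semidefinite, Lemma~\ref{lem:disp} gives
\begin{equation}\label{eq:S}
p!\,q!\,\tau^{p+q}\|S_{pq}\|_{\le n}\le C^kn^{2k}\|O\|_\infty^2 .
\end{equation}

Normal ordering yields $S_{pq}=\sum_{i=0}^{k-p}\binom{k-p}i^2i!\,W_{p+i,q}$. Send an $n$-photon state $\rho$ through uniform loss with transmissivity $\eta\in[0,1]$. The output has at most $n$ photons, and its expectation value of $S_{pq}$ is
\[
\sum_{i=0}^{k-p}\binom{k-p}i^2i!\,\eta^{2k-p-q-i}\tr(\rho W_{p+i,q}).
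\]
Lemma~\ref{lem:interp} and Eq.~\eqref{eq:S} therefore give
\[
i!\,p!\,q!\,\tau^{p+q}\,\|W_{p+i,q}\|_{(n)}\le C^kn^{2k}\|O\|_\infty^2
\]
whenever $p+i\le k$ and $q\le k$. If $\tau\ge1$, take $i=0$. Otherwise, replace the pair $(p,i)$ by $(0,p)$. Since $\max(1,\tau)=n/\mu$, both cases read
\[
p!\,q!\,(n/\mu)^p(n/m)^q\,\|W_{pq}\|_{(n)}\le C^kn^{2k}\|O\|_\infty^2 .
\]
The claim follows from $\ff n\ell\ge(n/e)^\ell$ and $1/p!\le e^kk^{-p}$, together with the same bound for $q$.
\end{proof}

The complete contraction $w_{kk}=\|A\|_2^2$ is smaller by a further factor of $\mu$.

\begin{proposition}\label{prop:top}
$\|A\|_2^2\le C^k\mu^{-1}(\mu/k)^k(m/k)^k\,\|O\|_\infty^2$.
\end{proposition}
\begin{proof}
Fix a unit vector $z$, and let $\phi=Az^{\otimes k}$ and $B=\sum_I\phi_I\hat a_I^\dagger$. Take $\xi=\sqrt n\,e^{\ii\theta}z$ in Eq.~\eqref{eq:displaced}. The coefficient of $e^{\ii k\theta}$ is $n^{k/2}B$, so Lemma~\ref{lem:disp} gives
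\begin{equation}\label{eq:B}
\|B\|_{\le n}\le C^kn^{k/2}\|O\|_\infty .
\end{equation}
We deduce two bounds on $\|\phi\|$.

First, put $B_I=\sum_{I'}\phi_{II'}\hat a^\dagger_{I'}$. Normal ordering gives the Newman--Shapiro identity \cite{NS},
\[
B^\dagger B=\sum_{i=0}^k\binom ki^2i!\sum_{I\in[m]^i}B_IB_I^\dagger\ \ge\ BB^\dagger+k!\,\|\phi\|^2 .
\]
Hence $\|B\|_{(j)}^2\ge\|B\|_{(j-k)}^2+k!\|\phi\|^2$, where norms with negative index are zero. Iteration gives $\|B\|_{(n)}^2\ge(n/k)\,k!\,\|\phi\|^2$. By Eq.~\eqref{eq:B},
\begin{equation}\label{eq:phi1}
\|\phi\|^2\le C^k\frac{n^{k-1}}{(k-1)!}\|O\|_\infty^2 .
\end{equation}

Second, every unit vector $y$ satisfies $\|B^\dagger y^{\otimes n}\|^2=\ff nk\,|\langle\phi,y^{\otimes k}\rangle|^2$. So Eq.~\eqref{eq:B} gives $|\langle\phi,y^{\otimes k}\rangle|\le C^k\|O\|_\infty$. Extracting the coefficient of $e^{\ii\theta}$ in $\langle\phi,(y+e^{\ii\theta}y')^{\otimes k}\rangle$ gives $|\langle\phi,y^{\otimes(k-1)}\otimes y'\rangle|\le C^k\|O\|_\infty$ for all unit vectors $y,y'$. Maximize over $y'$, square, and average over $y$. The result is
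\begin{equation}\label{eq:phi2}
\|\phi\|^2\le C^kD_{k-1}\|O\|_\infty^2\le C^k\frac{m^{k-1}}{(k-1)!}\|O\|_\infty^2 .
\end{equation}
Finally, $\|A\|_2^2=D_k\,\E_z\|\phi\|^2$. Insert the smaller of the bounds \eqref{eq:phi1} and \eqref{eq:phi2}.
\end{proof}

\subsection{Proofs of the upper bounds}

Two cases were excluded above: $k=0$, and $k\ge1$ with $m=2$ or $k>m$. In the second case $m\le k+1$, so $\Lambda_k\le2^{m+k}\le2\cdot4^k$. In both cases, $|f_O|\le\Lambda_k\|O\|_\infty$ gives
\begin{equation}\label{eq:trivial}
\|O\|_\psn\le2\cdot4^k\|O\|_\infty\qquad(O\in V_k).
\end{equation}

\begin{proof}[Proof of Eqs.~\eqref{eq:main} and \eqref{eq:samples}]
Let $O\in V_k$, with $m\ge3$ and $1\le k\le\mu$. By Proposition~\ref{prop:contractions}, the term $(p,q)$ in Eq.~\eqref{eq:master} is at most
\[
C^k(k/\mu)^{\max(p,q)-p}(m/k)^q\,\|O\|_\infty^2 .
\]
If $q<k$, then $(m/k)^q\le(k/m)(m/k)^k\le(k/\mu)D_k$. If $q=k$ and $p<k$, the power of $k/\mu$ is at least one and $(m/k)^k\le D_k$. If $p=q=k$, we use Proposition~\ref{prop:top} instead. In every case, $\|O\|_\psn^2\le C^k(D_k/\mu)\|O\|_\infty^2$.

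For $O$ of degree at most $d$, the triangle inequality gives $\|O\|_\psn\le\sum_{k\le d}\|\Pi_kO\|_\psn$. Equation~\eqref{eq:main} now follows from Lemma~\ref{lem:proj}, Eq.~\eqref{eq:trivial}, $D_k\le D_d$ and $D_d\ge\mu$.

The median-of-means estimator predicts $T$ means of variance at most $v\ge\varepsilon^2$ to precision $\varepsilon$, with probability $1-\delta$, from $O(v\log(2T/\delta)/\varepsilon^2)$ samples \cite{HKP}. This gives Eq.~\eqref{eq:samples}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
First let $A$ be harmonic of order $k$, with $m\ge3$ and $1\le k\le\mu$. For $\omega$ in an orthonormal basis of $\Hc_m^q$, define $A^\omega:(\CC^m)^{\otimes(k-q)}\to(\CC^m)^{\otimes k}$ by $A^\omega\psi=A(\omega\otimes\psi)$. Then $W_{pq}=X_K$ with
\[
K=\sum_\omega\big((A^\omega)^\dagger\otimes\Id^{\otimes(k-p)}\big)\big(\Id^{\otimes(k-p)}\otimes A^\omega\big).
\]
Hence
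\[
w_{pq}\le\|K\|_\infty\le\sum_\omega\|A^\omega\|_\infty^2\le\min\{\|A\|_2^2,\ D_q\|A\|_\infty^2\}.
\]
We have $(k/\mu)^qD_q\le(2e)^k(m/\mu)^k$ and $m/\mu\le1+m/n$. So Eq.~\eqref{eq:master} proves the claim for $A$, with $d=k$. For the remaining harmonic kernels, it follows from Eq.~\eqref{eq:trivial} and $\|A^{[n]}\|_\infty\le\|A\|_\infty$.

In general, write $A=\sum_{k\le d}A_k^{[d]}$ with $A_k$ harmonic of order $k$, so that $A^{[n]}=\sum_kA_k^{[n]}$. Lemmas~\ref{lem:sectors} and \ref{lem:proj}, applied with $d$ photons, give
\[
\|A_k\|_\infty\le\binom dk\|A_k^{[d]}\|_\infty\le C^d\|A\|_\infty,\qquad
\|A_k\|_2\le\binom dk\|A_k^{[d]}\|_2\le2^d\|A\|_2 .
\]
The triangle inequality completes the proof.
\end{proof}

\section{Lower bounds}\label{app:lower}

Let $m\ge2$ and $n\ge d\ge1$. Let $\mathsf V$ be the real space of Hermitian elements of $V_d$. It has dimension $\Delta=D_d^2-D_{d-1}^2$. We give it the inner product $\langle Z,Z'\rangle=\tr(ZZ')/D_n$, with norm $|\cdot|$.

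\subsection{Observables with large variance}

The next proof represents Gaussian variables by auxiliary bosons, as in the analyses of random Hamiltonians in Refs.~\cite{BKM,BKNPW}.

\begin{lemma}\label{lem:random}
Let $\Gamma$ be an $m^d\times m^d$ matrix of independent standard real Gaussians. Then $\E\|\Gamma^{[n]}\|_\infty^2\le C^d\mu(1+m/n)^d$.
\end{lemma}
\begin{proof}
Put $L=n+m$, and introduce an auxiliary mode $\hat b_{I,J}$ for each entry of $\Gamma$. In the vacuum, the commuting operators $\hat b_{I,J}+\hat b_{I,J}^\dagger$ are independent standard Gaussians. Substituting them for the entries turns $X_\Gamma$ into $Y+\tilde Y^\dagger$, where
\[
Y=\sum_{I,J}\hat a_I^\dagger\hat a_J\,\hat b_{I,J}
\]
and $\tilde Y$ differs from $Y$ by a relabelling of the auxiliary modes.

Let $\psi$ be a unit vector with $n$ photons and exactly $t\le L$ auxiliary bosons. We have $\sum_I\hat a_I^\dagger\hat a_I=\ff nd$ on $\Hc_m^n$, and $\sum_{J'\in[m]^{d-1}}\hat a_{J'}\hat a_{J'}^\dagger\le L^{d-1}$ on $\Hc_m^{n-d}$. Two applications of Cauchy--Schwarz give
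\[
\|Y\psi\|^2\le\ff nd\,L^{d-1}\sum_{I,J'}\Big\|\sum_j\hat b_{I,jJ'}\,\hat a_j\psi\Big\|^2 .
\]
Write the auxiliary bosons in first quantization, so that each has a tensor factor $\CC^m$ for the index $j$. Let $\chi=\sum_je_j\otimes\hat a_j\psi$, which has $\|\chi\|^2=n$. Let $\Omega_i$ project onto the maximally entangled state of the first factor of $\chi$ and the $j$-factor of the $i$-th auxiliary boson. The last sum equals $m\langle\chi|\sum_{i=1}^t\Omega_i|\chi\rangle$.

The norm of $\sum_i\Omega_i$ equals that of the block matrix $(\Omega_i\Omega_{i'})_{i,i'}$. Its off-diagonal blocks have norm $1/m$, so this norm is at most $1+t/m$. Therefore
\[
\|Y\psi\|^2\le\ff nd\,L^{d-1}\,n(m+L)\le2n\,\ff nd\,L^d .
\]
Different values of $t$ have orthogonal images, so the same bound holds on the whole space with at most $L$ auxiliary bosons. Only this space contributes to the vacuum expectation of a product of $2L$ factors. Since $D_n\le2^L$,
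\[
\E\|X_\Gamma\|_{(n)}^2\le\big(\E\tr_{\Hc_m^n}(X_\Gamma^\dagger X_\Gamma)^L\big)^{1/L}\le16\,n\,\ff nd\,L^d .
\]
Thus $\E\|\Gamma^{[n]}\|_\infty^2\le16\,n\,e^d(1+m/n)^d$, which settles the case $n\le m$. For $n>m$, apply this bound with $n'=\max(m,d)\le dm$ photons, and use $\|\Gamma^{[n]}\|_\infty\le\|\Gamma^{[n']}\|_\infty$.
\end{proof}

\begin{proposition}\label{prop:flat}
A standard Gaussian vector $Z$ in $\mathsf V$ satisfies $\E\|Z\|_\infty^2\le K_0\Delta$, where $K_0=C^d\mu$.
\end{proposition}
\begin{proof}
Let $\Gamma,\Gamma'$ be independent matrices as in Lemma~\ref{lem:random}. Let $A$ be the real-orthogonal projection of $\Gamma+\ii\Gamma'$ onto the Hermitian harmonic kernels of order $d$. Then $A$ is a standard Gaussian vector for the Hilbert--Schmidt norm, and $\E[\Gamma+\ii\Gamma'\mid A]=A$. Jensen's inequality gives $\E\|A^{[n]}\|_\infty^2\le C^d\mu(1+m/n)^d$.

By Eq.~\eqref{eq:HS}, $|A^{[n]}|^2=\kappa\|A\|_2^2$ with
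\[
\kappa=\frac{d!^2\,\rf{(n+m)}d}{\ff nd\ \rf m{2d}},
\]
so we may take $Z=A^{[n]}/\sqrt\kappa$. We have $\Delta\ge D_d^2/(d+1)$, $d!D_d=\rf md$ and $(\rf md)^2/\rf m{2d}\ge\binom{2d}d^{-1}$. These give $\kappa\Delta\ge c^d(1+m/n)^d$, and the claim follows.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:main}]
Since $\E|Z|^2=\Delta$, Proposition~\ref{prop:flat} provides $O\in\mathsf V$ with $\|O\|_\infty=1$ and $|O|^2\ge1/K_0$. On the maximally mixed state, $f_O$ has mean zero and variance
\[
\frac{\tr[O\,\Mc^{-1}(O)]}{D_n}=\Lambda_d|O|^2\ge\frac{D_d}{K_0}.\qedhere
\]
\end{proof}

\subsection{Adaptive strategies}

As in Ref.~\cite{HKP}, we encode a message in the state and apply Fano's inequality. A recursion for the mutual information handles adaptivity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P_U$ be dephasing in the basis $\varphi(U)^\dagger|\bm s\rangle$. It is an average of conjugations over a maximal torus of $\mathbb U(m)$, so it restricts to an orthogonal projector on $\mathsf V$. These projectors are mutually conjugate and have mean $\Mc$. By Eq.~\eqref{eq:channel}, their common rank on $\mathsf V$ is
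\[
r=\Delta/\Lambda_d=D_d-D_{d-1}=\binom{m+d-2}d .
\]

\emph{The prior.} Let $Z$ be uniform on the sphere $|Z|^2=\Delta$ in $\mathsf V$. A standard Gaussian vector is $Z$ times an independent positive scalar with second moment one. Hence $\E\|Z\|_\infty^2\le K_0\Delta$, and the even moments of any projection of $Z$ are at most the Gaussian ones. Let $\pi$ be the law of $Z$ conditioned on $\|Z\|_\infty^2\le2K_0\Delta$, an event of probability at least $1/2$. For every $U$ and every unit vector $E\in\mathsf V$, the Gaussian comparison gives
\begin{equation}\label{eq:prior}
\E_\pi e^{|P_UZ|^2/4}\le2^{1+r/2}\le e^{2r},\qquad
\pi\big(|\langle Z,E\rangle|>\sqrt\Delta/2\big)\le4e^{-\Delta/8}.
\end{equation}

Put $\nu=1/(2K_0)$ and $T'=\min\{T,\lceil e^{\Delta/8}/40\rceil\}$. Draw $Z_1,\dots,Z_{T'}$ independently from $\pi$, and set $O_t=\sqrt{\nu/\Delta}\,Z_t$. Then $\|O_t\|_\infty\le1$ and $|O_t|^2=\nu$. Choose a uniform message $(t_*,b)\in[T']\times\{\pm1\}$, and let
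\[
\rho=\frac{\Id+\theta\,b\,O_{t_*}}{D_n},\qquad\theta=\frac{5\varepsilon}\nu .
\]
The hypothesis on $\varepsilon$ ensures $\theta\le1$, so $\rho$ is a state. It depends only on $Z_*=bZ_{t_*}$, which has law $\pi$. Let $\mathcal T_i$ be the transcript after $i$ measurements, including the private randomness of the strategy. Let $\mathsf I_i$ be the mutual information between $Z_*$ and $\mathcal T_i$.

\emph{Information required.} By Eq.~\eqref{eq:prior}, with probability at least $9/10$ we have $|\langle O_{t_*},O_t\rangle|\le\nu/2$ for all $t\ne t_*$. On this event $\tr(\rho O_{t_*})=5b\varepsilon$, while $|\tr(\rho O_t)|\le5\varepsilon/2$ for $t\ne t_*$. The index and sign of the estimate of largest modulus therefore recover the message with probability at least $3/5$.

By Fano's inequality, the information that $\mathcal T_N$ carries about the message, given the observables, is at least the binary relative entropy of $3/5$ with respect to $1/(2T')$. That quantity is at least $c\log(2T')$. The transcript depends on the message and the observables only through $Z_*$, so
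\begin{equation}\label{eq:fano}
\mathsf I_N\ge c\log(2T')\ge c\min\{\log(2T),r\}.
\end{equation}

\emph{Information gained.} The next interferometer $U$ is a function of $\mathcal T_i$. Given $Z_*$, the $\chi^2$ divergence of the outcome distribution from the uniform one is $\theta^2\nu|P_UZ_*|^2/\Delta$. Relative entropy is at most the $\chi^2$ divergence, so
\[
\mathsf I_{i+1}-\mathsf I_i\le\frac{\theta^2\nu}\Delta\,\E|P_UZ_*|^2 .
\]
Let $\pi_i$ be the law of $Z_*$ given $\mathcal T_i$. The variational formula for relative entropy and Eq.~\eqref{eq:prior} give
\[
\tfrac14\,\E_{\pi_i}|P_UZ|^2\le D(\pi_i\|\pi)+2r .
\]
The mean of $D(\pi_i\|\pi)$ is $\mathsf I_i$. Hence
\[
\mathsf I_{i+1}+2r\le\Big(1+\frac{4\theta^2\nu}\Delta\Big)(\mathsf I_i+2r).
\]
Together with $\mathsf I_0=0$ and Eq.~\eqref{eq:fano}, this yields
\[
N\ge\frac\Delta{4\theta^2\nu}\log\Big(1+\frac{\mathsf I_N}{2r}\Big)\ge c\,\frac\Delta r\,\frac\nu{\varepsilon^2}\min\{\log(2T),r\}.
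\]
Since $\Delta/r=\Lambda_d\ge D_d$ and $\nu\ge c^d/\mu$, the theorem follows.
\end{proof}

\end{document}
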